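# Sharp Limits on Improving the Generalized JST Algorithm for Heterogeneous Atomic Clock Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much accuracy any time scale algorithm can gain over the generalized Japan Standard Time algorithm (JST-algo) when the clocks are not identical. The clocks follow the standard $n$th-order model with independent Gaussian noises and known initial states. Accuracy is the mean squared error at the end of an operating interval, and JST-algo uses the best constant weights. We show that no algorithm, linear or not, reduces this error by more than a factor $\rho_n$ that depends on $n$ alone. Kalman filtering approaches this factor on suitable $n$-clock ensembles with dense and accurate measurements. We give formulas for $\rho_2$ and $\rho_3$, which yield $1.1237<\rho_2\le 9/8$ and $1.507<\rho_3<1.51$. For second-order clocks, $\rho_2$ is also the sharp minimax factor when the initial states are unknown and two reference epochs are available. Finally, $\rho_n$ equals $\lambda^n$ up to polynomial factors, where $\lambda$ is determined by a planar obstacle problem and $1.9<\lambda<2$.

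## I. Introduction

A time scale is computed from an ensemble of atomic clocks, of which only the pairwise differences can be measured continually. Between comparisons with an external reference, an algorithm must predict the deviation of each clock from ideal time. These deviations are commonly modeled as sums of repeatedly integrated white noises [2], [3].

The Kalman filter gives the best mean-square prediction in this model, but its error covariance diverges and its implementation needs care [2]. JST-algo is much simpler. It extrapolates each clock from its initial state and averages with constant weights. Yan, Kawaguchi, Yano, Hanado and Ishizaki [1] extended JST-algo to clocks of any order and showed that its time scale is unaffected by observation noise. They also proved that, for identical noise covariances, it coincides with the Kalman time scale exactly when the weights are equal.

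Real ensembles contain different kinds of clocks. Greenhall [4] combined Kalman frequency estimates with explicit weights and compared the result with other algorithms by simulation. The optimality of Kalman filtering within a structured family is studied in [5] for identical clocks. For unequal clocks, [6] and [7] find the weights that are best for short-term or long-term stability, and [6] relates the Kalman filter to the long-term choice. To our knowledge, no earlier work bounds the loss of constant weights against all algorithms, uniformly over ensembles.

In this paper, we find this loss for the error at the end of an operating interval. With known initial states and the best constant weights, its worst case is the value $\rho_n$ of an explicit variational problem (Theorem 1). The loss is small for the orders used in practice (Theorem 2). For any number of second-order clocks, no algorithm lowers the root mean squared error by as much as 6%. The same holds in the minimax sense for the rate estimator of [1] when only two reference epochs are available (Theorem 3). In contrast, $\rho_n$ grows exponentially with the order, and we identify the base (Theorem 4).

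The proofs use several known ideas. Theorem 1 combines a Bayesian Cramér–Rao argument [8] with the variational description of parallel sums [9]. Theorem 4 is a quantitative uniqueness problem for smooth functions. Bang's method gives exponential estimates for such problems (see [10]), and Matsaev and Sodin [11] obtained sharp asymptotics near a zero of infinite order. Our zero has finite order and the interval has a free endpoint. We use Dyn'kin's pseudoanalytic extension [12], Demailly's approximation argument [13], and a Laplace transform construction in the spirit of [11].

**Notation.** We write $\|\cdot\|$ for the norm of $L^2(0,1)$, $H^n$ for the real Sobolev space on $(0,1)$, and $dA$ for area measure. The imaginary unit is $\mathrm i$, and
$$c_i:=\frac{1}{(2i-1)\,((i-1)!)^2},\qquad c_1=1,\quad c_2=\tfrac13,\quad c_3=\tfrac1{20}.$$

## II. Preliminaries

### A. Atomic Clock

Consider $m\ge2$ clocks of order $n$. As in [1], [3], the time deviation of clock $j$ is
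$$\Delta h^j(t)=\sum_{i=1}^n\frac{\alpha_i^jt^{i-1}}{(i-1)!}+X_j(t),\qquad X_j(t)=\sum_{i=1}^n\sqrt{\sigma_i^j}\int_0^t\frac{(t-s)^{i-1}}{(i-1)!}\,dB_i^j(s).\tag{1}$$
The $B_i^j$ are independent standard Brownian motions. The intensities $\sigma_i^j\ge0$ are known and may differ from clock to clock.

Let $[0,T]$ be the operating interval. Replacing $\sigma_i^j$ by $\sigma_i^jT^{2i-1}$, we take $T=1$. We assume that
$$v_j:=\mathbb E[X_j(1)^2]=\sum_{i=1}^nc_i\sigma_i^j>0 .$$
Except in Section III-C, the initial states $\alpha_i^j$ are known, so we set them to zero.

### B. Task of Time Generation

At sampling times $t_k\in[0,1]$ one measures
$$y_{jm}[k]=\Delta h^j(t_k)-\Delta h^m(t_k)+w_j[k],$$
where the observation noise $w$ is independent of the clocks and $w_m=0$. An algorithm produces predictions $\Delta\hat h^j$ and weights $\beta_j$ that sum to one. Its error at the end of the interval is the averaged atomic time
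$$\mathrm{TA}=\sum_{j=1}^m\beta_j\bigl(\Delta h^j(1)-\Delta\hat h^j(1)\bigr).$$

Let $\mathcal G$ be the $\sigma$-field generated by $w$ and by the exact differences $\Delta h^j(t)-\Delta h^m(t)$, $0\le t\le1$. We call an algorithm *admissible* if
$$\mathrm{TA}=\Delta h^m(1)-\varphi\quad\text{with $\varphi$ measurable with respect to }\mathcal G.\tag{2}$$
This covers all nonlinear predictors and data-dependent weights, as well as algorithms with continuous noiseless measurements.

### C. JST-algo and Kalman Filtering

The generalized JST-algo propagates the initial state by the noise-free dynamics. At each sampling time it replaces $\Delta\hat h^j$ by
$$\sum_l\beta_l(\Delta\hat h^l-y_{lm})+y_{jm}.\tag{3}$$
This step preserves $\sum_j\beta_j\Delta\hat h^j$. Hence $\mathrm{TA}=\sum_j\beta_jX_j(1)$, as in [1, Theorem 1], and the mean squared error is $\sum_j\beta_j^2v_j$. Its minimum and the best weights are
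$$V_{\rm JST}:=\Bigl(\sum_{j=1}^m v_j^{-1}\Bigr)^{-1},\qquad \beta_j^*=V_{\rm JST}/v_j .$$

By the *Kalman time scale* we mean the algorithm with weights $\beta^*$ whose predictions are conditional means given the measurements. For white Gaussian observation noise, it is computed by the Kalman filter with the true covariances and zero initial covariance.

## III. Main Results

### A. The Largest Possible Improvement on JST-algo

Define
$$\mathcal F_n:=\{f\in H^n: f(0)=\dots=f^{(n-1)}(0)=0,\ f(1)=1\},\qquad E_i(f):=c_i\|f^{(i)}\|^2,$$
$$\rho_n:=\inf_{f\in\mathcal F_n}\ \max_{1\le i\le n}E_i(f).\tag{4}$$
Taylor's formula gives, for $f\in\mathcal F_n$ and $1\le i\le n$,
$$f(t)=\int_0^t\frac{(t-s)^{i-1}}{(i-1)!}f^{(i)}(s)\,ds.\tag{5}$$
By the Cauchy–Schwarz inequality, $E_i(f)\ge1$. The choice $f(t)=t$ shows that $\rho_1=1$.

For a probability vector $\theta\in\mathbb R^n$, let $J(\theta):=\inf_{f\in\mathcal F_n}\sum_i\theta_iE_i(f)$.

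**Lemma 1.** For every nonempty $I\subset\{1,\dots,n\}$, the value $\rho_I:=\inf_{f\in\mathcal F_n}\max_{i\in I}E_i(f)$ is the supremum of $J(\theta)$ over probability vectors with support $I$.

*Proof.* Clearly $J(\theta)\le\rho_I$. Consider the set of $b\in\mathbb R^I$ such that some $f\in\mathcal F_n$ has $E_i(f)\le b_i$ for all $i\in I$. It is convex and disjoint from the open convex set $\{b:\max_i b_i<\rho_I\}$. A separating hyperplane gives a probability vector $\theta$ on $I$ with $J(\theta)\ge\rho_I$. Mixing $\theta$ with a proportion $\varepsilon$ of the uniform vector on $I$ makes its support equal to $I$ and keeps $J\ge(1-\varepsilon)\rho_I$. ∎

**Theorem 1.** Consider the model (1) with known initial states.

1. For every ensemble and every admissible algorithm,
$$\mathbb E[\mathrm{TA}^2]\ge V_{\rm JST}/\rho_n .$$
2. Let $n\ge2$ and $0<\rho<\rho_n$. There are an ensemble of $n$ clocks, a uniform sampling grid and a white Gaussian observation noise of variance $r>0$ for which the Kalman time scale has $\mathbb E[\mathrm{TA}^2]<V_{\rm JST}/\rho$.

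*Proof.* First, fix $f\in\mathcal F_n$ and put
$$Z:=\sum_{j=1}^m\frac1{v_j}\sum_{i=1}^nc_i\sqrt{\sigma_i^j}\int_0^1f^{(i)}\,dB_i^j .$$
By (5) and the Itô isometry,
$$\mathbb E[ZX_j(t)]=\frac1{v_j}\sum_ic_i\sigma_i^jf(t)=f(t),\qquad \mathbb E[Z^2]=\sum_j\frac1{v_j^2}\sum_ic_i\sigma_i^jE_i(f)\le\frac{\max_iE_i(f)}{V_{\rm JST}} .$$
Thus $Z$ is uncorrelated with every clock difference. Since these variables are jointly Gaussian and independent of $w$, the variable $Z$ is independent of $\mathcal G$. If $\mathbb E[\mathrm{TA}^2]<\infty$, then (2) gives $\mathbb E[Z\,\mathrm{TA}]=f(1)=1$. Hence $\mathbb E[\mathrm{TA}^2]\ge1/\mathbb E[Z^2]$, and optimizing over $f$ proves the first claim.

Next, use Lemma 1 to choose a positive probability vector $\theta$ with $J(\theta)>\rho$. Let clock $j$ have only noise of order $j$, with $\sigma_j^j=1/(c_j\theta_j)$. Then $v_j=1/\theta_j$ and $V_{\rm JST}=1$.

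Let $e$ be the error in the orthogonal projection of $X_n(1)$ onto the closed linear span of the exact differences. Set $V:=\mathbb E[e^2]$, which is positive by the first claim. Since $e$ is orthogonal to all differences, $g(t):=\mathbb E[eX_j(t)]$ does not depend on $j$. Moreover, $g(1)=V$.

Write $e=\sum_j\int_0^1b_j\,dB_j^j$ with deterministic $b_j\in L^2(0,1)$. For each $j$,
$$g(t)=\sqrt{\sigma_j^j}\int_0^t\frac{(t-s)^{j-1}}{(j-1)!}\,b_j(s)\,ds .$$
Therefore $g/V\in\mathcal F_n$ and $g^{(j)}=\sqrt{\sigma_j^j}\,b_j$. It follows that
$$V=\sum_j\|b_j\|^2=V^2\sum_j\theta_jE_j(g/V)\ge V^2J(\theta),$$
so $V\le1/J(\theta)<1/\rho$.

Finally, $\sum_j\beta_j^*X_j(1)$ differs from $X_n(1)$ by a combination of differences, so it has the same projection error $e$. By mean-square continuity, some finite linear combination of differences at dyadic times in $[0,1)$ predicts it with mean squared error below $1/\rho$. Using noisy measurements adds a constant multiple of $r$, so the strict inequality persists for small $r$. The conditional mean does at least as well. ∎

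**Remark 1.** The first claim also bounds clock residuals. The residual $\epsilon_j=\Delta h^j(1)-\Delta\hat h^j(1)$ of any predictor has the form (2). By (3), the residual of JST-algo at the sampling time $t=1$ is $\mathrm{TA}+\sum_l\beta_l^*w_l-w_j$. Hence
$$\mathbb E[(\epsilon_j^{\rm JST})^2]\le\rho_n\,\mathbb E[\epsilon_j^2]+\mathbb E\Bigl[\Bigl(w_j-\sum\nolimits_l\beta_l^*w_l\Bigr)^2\Bigr].$$
This complements [1, Theorems 3 and 4] for heterogeneous ensembles and arbitrary competing predictors.

### B. Second-order and Third-order Clocks

For $a>0$, define
$$N_2(a):=1-\frac{\tanh a}{a},\qquad N_3(a):=\frac13-\frac{\tanh a}{a}+\frac{1-2\operatorname{sech}a}{a^2}+\frac{\tanh a}{a^3}.$$

**Theorem 2.** The constants (4) for $n=2,3$ are
$$\rho_2=\sup_{a>0}\frac{a^2}{(3+a^2)N_2(a)},\qquad \rho_3=\sup_{a>0}\frac{a^2}{(20+3a^2)N_3(a)} .\tag{6}$$
In particular, $1.1237<\rho_2\le9/8$ and $1.507<\rho_3<1.51$.

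*Proof.* Both cases minimize $Q_a(q):=\|q'\|^2+a^2\|q\|^2$ subject to $q(0)=0$ and $\int_0^1\ell q=1$, for a given function $\ell$. Let $q_a$ solve
$$-q_a''+a^2q_a=a^2\ell,\qquad q_a(0)=q_a'(1)=0,$$
and put $N:=\int_0^1\ell q_a$. Integration by parts shows that the $Q_a$-inner product of $q$ and $q_a$ is $a^2\int_0^1\ell q$. By Cauchy–Schwarz, the minimum is $a^2/N$, attained at $q_a/N$.

For $n=2$, take $q=f'$, $\ell=1$ and $\theta=(a^2,3)/(3+a^2)$. Then $\sum_i\theta_iE_i=Q_a(q)/(3+a^2)$, and
$$q_a(s)=1-\frac{\cosh(a(1-s))}{\cosh a},\qquad N=N_2(a).\tag{7}$$
Lemma 1 gives the formula for $\rho_2$. At $a=3.5$ the quotient in (6) exceeds $1.1237$. For the upper bound, the function $f\in\mathcal F_2$ with $f'(s)=\frac97\bigl(1-(1-s)^{7/2}\bigr)$ has $E_1=E_2=9/8$.

For $n=3$, take $q=f''$, $\ell=1-s$ and $\theta=(0,3a^2,20)/(20+3a^2)$. Then $\sum_i\theta_iE_i=Q_a(q)/(20+3a^2)$, and
$$q_a=\ell-\frac{\sinh(a\ell)}a+\frac{a^{-1}\sinh a-1}{\cosh a}\cosh(a\ell),\qquad N=N_3(a).$$
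By Lemma 1, the second supremum in (6) equals $\inf_f\max(E_2,E_3)$. Since $N_3(3.4)=0.140226\ldots$, this value exceeds $1.507$.

Poincaré's inequality, applied to the mean-zero function $f'-1$, gives $E_1\le1+3E_2/\pi^2$. The right side is at most $\max(E_2,E_3)$, because this maximum exceeds $3/2$. Thus $E_1$ does not affect (4), and the formula for $\rho_3$ follows.

Finally, differentiating the minimum value $a^2/N_3(a)$ shows that the minimizer has
$$E_2=\frac13\Bigl(\frac1{N_3}-\frac{aN_3'}{2N_3^2}\Bigr),\qquad E_3=\frac{a^3N_3'}{40N_3^2}.$$
With $N_3'(3.4)=0.030128\ldots$, both are below $1.51$ at $a=3.4$. ∎

**Remark 2.** With known initial states, no algorithm lowers the root mean squared error of optimally weighted JST-algo by more than 5.8% for second-order clocks, or by more than 19% for third-order clocks. This holds for every number of clocks, all noise intensities and every length of the operating interval.

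### C. JST-algo With Estimated Rates

In [1], the rate of a second-order clock is estimated from the last two comparisons with the reference. We now show that the same constant governs this setting.

Let $n=2$, and start the model (1) at $t=-1$ with unknown deterministic initial states $\alpha$. The values $\Delta h^j(-1)$ and $\Delta h^j(0)$ are known exactly. JST-algo starts at $t=0$ with the rate $\Delta h^j(0)-\Delta h^j(-1)$, so that
$$\mathrm{TA}=\sum_j\beta_jY_j(1),\qquad Y_j(t):=\Delta h^j(t)+\Delta h^j(-t)-2\Delta h^j(0).$$
The process $Y_j$ on $[0,1]$ does not depend on $\alpha$. It is the sum of two independent copies of $X_j$, one driven by the noise on each side of $0$. Hence the best mean squared error of JST-algo is $2V_{\rm JST}$, attained by $\beta^*$ for every $\alpha$.

A competing algorithm has the form (2), where $\mathcal G$ now contains $w$, the differences on $[-1,1]$ and the reference comparisons at $-1$ and $0$.

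**Theorem 3.** In this setting, every algorithm satisfies
$$\sup_\alpha\mathbb E_\alpha[\mathrm{TA}^2]\ge 2V_{\rm JST}/\rho_2 .$$
The constant $\rho_2$ cannot be decreased, even for two clocks.

*Proof.* Set the initial phases to zero. Let the initial rates be $\sqrt\kappa\,\eta_j$, where the $\eta_j$ are standard Gaussian variables, independent of each other and of all noises. For $f\in\mathcal F_2$, the function $p(t):=f(|t|)/2$ belongs to $H^2(-1,1)$ because $f'(0)=0$. Put
$$Z:=\sum_j\Bigl(\frac1{v_j}\sum_{i=1}^2c_i\sqrt{\sigma_i^j}\int_{-1}^1p^{(i)}\,dB_i^j+\frac{\mu_j\eta_j}{\sqrt\kappa}\Bigr),\qquad \mu_j:=\frac12+\frac{c_2\sigma_2^j}{v_j}\,p'(-1).$$
Taylor's formula at $-1$ gives
$$\mathbb E[Z\Delta h^j(t)]=p(t)-p(-1)+\frac{t+1}2=p(t)+\frac t2 .$$
This function is the same for all $j$, vanishes at $-1$ and $0$, and equals one at $1$. As before, $Z$ is independent of $\mathcal G$, and the mean squared error averaged over $\alpha$ is at least $1/\mathbb E[Z^2]$. Since $\int_{-1}^1(p^{(i)})^2=\|f^{(i)}\|^2/2$,
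$$\mathbb E[Z^2]\le\frac{\max_iE_i(f)}{2V_{\rm JST}}+\frac1\kappa\sum_j\mu_j^2 .$$
Letting $\kappa\to\infty$ and optimizing over $f$ proves the bound.

For sharpness, take the two clocks and the linear predictor from the second part of Theorem 1, and apply the predictor to $(Y_1,Y_2)$. This pair has the law of $\sqrt2\,(X_1,X_2)$. Its difference is available from the clock differences, and $\Delta h^j(1)-Y_j(1)$ is known. The resulting mean squared error is independent of $\alpha$ and can be made arbitrarily close to $2V_{\rm JST}/\rho_2$. ∎

**Remark 3.** Some assumption on the initial errors is necessary. Suppose that clock 1 has only a random rate error, while clock 2 has a known initial state and only noise of order two. The derivative of their difference at $t=0$ reveals the rate error, so ideal time can be recovered exactly. Every constant-weight average, however, has a positive error.

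### D. Higher-order Clocks

For $z=x+\mathrm iy$, let $\delta(z)$ be the distance from $z$ to the ray $(-\infty,1]$. Thus $\delta=|y|$ for $x\le1$ and $\delta=|z-1|$ for $x\ge1$. Let
$$D:=\{z: x>0,\ \delta(z)<1\},$$
which is a rectangle with a half disc attached. It is convex, has area less than $4$, and contains the disc $|z-1|<1$. Also $|z-1|\le\sqrt2$ on $D$. Define
$$\mathcal U:=\{u\text{ subharmonic in }D:\ u\le\log(1/\delta)\},\qquad \lambda:=\exp\Bigl(2\sup_{u\in\mathcal U}u(1)\Bigr).\tag{8}$$

**Theorem 4.** There is an absolute constant $C$ such that, for all $n\ge1$,
$$C^{-1}n^{-5}\lambda^n\le\rho_n\le Cn^3\lambda^n .$$
Moreover, $1.9<\lambda<2$.

The bounds on $\lambda$ are proved in the Appendix. For the rest, we compare $\rho_n$ with the quantities
$$K_k:=\sup\{|\Phi(1)|^2:\ \Phi\text{ holomorphic in }D,\ \|\Phi\|_k\le1\},\qquad \|\Phi\|_k^2:=\int_D|\Phi|^2\delta^{2k}\,dA .$$

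We use the following case of the Ohsawa–Takegoshi theorem [14]. There is a constant $C_0$, depending only on $D$, such that for every subharmonic $\psi$ in $D$ with $\psi(1)>-\infty$, some holomorphic $\Phi$ satisfies
$$\Phi(1)=1,\qquad\int_D|\Phi|^2e^{-\psi}\,dA\le C_0e^{-\psi(1)}.\tag{9}$$

**Lemma 2.** Let $k\ge1$. If $\Phi$ is holomorphic in $D$ and $\|\Phi\|_k\le1$, there is a function $\tilde\Phi$, holomorphic near $\overline D$, with
$$\tilde\Phi(1)=\Phi(1),\qquad|\tilde\Phi|\le5k\,\delta^{-k-1}\ \text{ on }\overline D.\tag{10}$$
Furthermore, $\lambda^k/C_0\le K_k\le25k^2\lambda^{k+1}$.

*Proof.* Put $\varepsilon:=1/(4k)$, $z':=1+(1-\varepsilon)(z-1)$ and $\tilde\Phi(z):=\Phi(z')$. For $z\in\overline D$, convexity shows that $D$ contains the open disc of radius $\varepsilon$ about $z'$. Also $\delta(z')=(1-\varepsilon)\delta(z)$.

Suppose $\delta(z)>0$. On the concentric disc of radius $\varepsilon\delta(z)$,
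$$\delta^k\ge(1-2\varepsilon)^k\delta(z)^k\ge\tfrac12\delta(z)^k .$$
The mean value inequality for $|\Phi|^2$ on this disc gives $|\tilde\Phi(z)|\le(8k/\sqrt\pi)\,\delta(z)^{-k-1}$, which proves (10).

By (10), the function $(k+1)^{-1}\log(|\tilde\Phi|/(5k))$ belongs to $\mathcal U$. This gives the upper bound on $K_k$. For the lower bound, apply (9) to $\psi=2ku$ with $u\in\mathcal U$, and note that $e^{-\psi}\ge\delta^{2k}$. ∎

*Proof of Theorem 4.* First, we prove the upper bound. Let $k=n+1$. Evaluation at $1$ has norm $\sqrt{K_k}$ with respect to $\|\cdot\|_k$. By the Hahn–Banach and Riesz theorems, there is $\phi\in L^2(D)$ with $\int_D|\phi|^2dA=K_k$ and
$$\Phi(1)=\int_D\Phi\,\phi\,\delta^k\,dA\tag{11}$$
for all holomorphic $\Phi$ with $\|\Phi\|_k<\infty$. For $s\le1$, define
$$f(s):=\operatorname{Re}\int_D\frac{z-1}{z-s}\,\phi(z)\,\delta(z)^{n+1}\,dA(z).$$
Since $|z-s|\ge\delta(z)$, the $i$th derivative of the integrand in $s$ is bounded by $\sqrt2\,i!\,|\phi|$ for $0\le i\le n$. By dominated convergence, $f$ is $n$ times continuously differentiable on $(-\infty,1]$, and
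$$|f^{(i)}|^2\le8\,(i!)^2K_{n+1}.$$

Equation (11) with $\Phi=1$ gives $f(1)=1$. For $s<0$, the same equation with $\Phi(z)=(z-1)/(z-s)$ gives $f(s)=0$. Thus $f$ restricted to $[0,1]$ belongs to $\mathcal F_n$. As $c_i(i!)^2=i^2/(2i-1)\le n$, we obtain
$$\rho_n\le8nK_{n+1}.\tag{12}$$

Next, we prove the lower bound. Since $\rho_n\ge1$, we may assume $n\ge4$. Polynomials are dense in $\mathcal F_n$, so it suffices to consider a polynomial $f\in\mathcal F_n$. Put $M:=\max_iE_i(f)$ and $L:=\sqrt{2nM}$. For $1\le i\le n$,
$$\max_{[0,1]}|f^{(i-1)}|\le\|f^{(i)}\|\le(i-1)!\,L .$$

Extend $f$ to $\overline D$ by
$$F(z):=\sum_{i=0}^{n-1}\frac{f^{(i)}(\xi)}{i!}(z-\xi)^i,\qquad\xi:=\min(x,1).$$
The function $F$ is Lipschitz, vanishes on $x=0$, and satisfies $F(1)=1$ and $|F|\le nL$. It is holomorphic for $x>1$. For $x<1$, the sum defining $\bar\partial F=\frac12(\partial_x+\mathrm i\partial_y)F$ telescopes to
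$$\bar\partial F=\frac{f^{(n)}(x)\,(\mathrm iy)^{n-1}}{2\,(n-1)!}.$$

Let $k=n-3$, let $\Phi$ be holomorphic with $\|\Phi\|_k\le1$, and take $\tilde\Phi$ from Lemma 2. The Cauchy–Pompeiu formula for $F\tilde\Phi$ reads
$$\Phi(1)=\frac1{2\pi\mathrm i}\oint_{\partial D}\frac{F\tilde\Phi}{z-1}\,dz-\frac1\pi\int_D\frac{\tilde\Phi\,\bar\partial F}{z-1}\,dA .$$
The side $x=0$ contributes nothing. The rest of $\partial D$ has length $2+\pi<2\pi$, and there $\delta=1$ and $|z-1|\ge1$. Hence the first term has modulus at most $5knL$.

For $x<1$, inequality (10) and $|z-1|\ge|y|$ give $|\tilde\Phi|\,|y|^{n-1}/|z-1|\le5k$. Hence the second term has modulus at most $5kL$. Together these give $|\Phi(1)|\le5k(n+1)L\le5n^2L$, and therefore
$$K_{n-3}\le50n^5\rho_n.\tag{13}$$
Combining (12) and (13) with Lemma 2 completes the proof. ∎

**Remark 4.** JST-algo extends to every order, but its worst-case guarantee deteriorates exponentially. For all large $n$, some heterogeneous $n$-clock ensemble lets Kalman filtering beat every choice of constant weights by a factor $1.9^n$, and no ensemble lets any algorithm beat the best weights by a factor $2^n$.

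## IV. Examples

The examples use exact continuous differences. As in Theorem 1, their errors are approached by dense sampling with small observation noise.

### A. Example 1: Second-order Clocks

Let clock 1 have only white frequency noise, with $\sigma_1^1=61/49$. Let clock 2 have only random walk frequency noise, with $\sigma_2^2=61/4$. The best constant weights are $(49/61,\,12/61)$, and $V_{\rm JST}=1$.

Take $q_a$ from (7) with $a=7/2$, and weight the increments of the two clocks by $q_a$ and $1-q_a$:
$$\mathrm{TA}=\int_0^1q_a\,dX_1+\int_0^1(1-q_a)\,dX_2 .$$
This algorithm is admissible. Since $\int_s^1(1-q_a)=q_a'(s)/a^2$, its mean squared error is
$$\frac{3+a^2}{a^4}\,Q_a(q_a)=\frac{(3+a^2)N_2(a)}{a^2}=0.8898\ldots$$
Theorems 1 and 2 show that no algorithm goes below $8/9=0.8888\ldots$ on any second-order ensemble with $V_{\rm JST}=1$.

### B. Example 2: Two Higher-order Clocks

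Two clocks already give an exponential gap. Let $n=4l+1$ with $l\ge1$. Clock 1 has only noise of order $l+1$, clock 2 has only noise of order $n$, and $v_1=v_2=1$. Then $V_{\rm JST}=1/2$.

Let $\mathcal TX$ be the value at $t=1$ of the Taylor polynomial of degree $l$ of $X$ at $t=1/2$. We recalibrate clock 1 against clock 2 at the midpoint and then let it run:
$$\mathrm{TA}=X_1(1)-\mathcal T(X_1-X_2)=\bigl(X_1(1)-\mathcal TX_1\bigr)+\mathcal TX_2 .$$
The first term has variance $2^{-2l-1}$. The second is obtained from $X_2(1)$ by restricting the integral in (1) to $s\le1/2$ and multiplying its kernel by
$$\Pr\Bigl[\mathrm{Bin}\Bigl(4l,\frac1{2(1-s)}\Bigr)\le l\Bigr]\le e^{-l/2},$$
where we used Hoeffding's inequality. The two terms are independent, so $\mathbb E[\mathrm{TA}^2]\le\frac32e^{-l}$. The gain over the best constant weights is therefore at least $\frac13e^{(n-1)/4}$.

## V. Conclusion

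In this paper, we found the largest factor by which an arbitrary algorithm can improve on optimally weighted JST-algo at the end of an operating interval, for independent Gaussian clocks with known initial states. The factor is about $1.124$ for second-order clocks and about $1.51$ for third-order clocks. It grows like $\lambda^n$ with $1.9<\lambda<2$, up to polynomial factors. The second-order constant remains sharp in the minimax sense when rates are estimated from two reference epochs.

The weights are tuned to one interval length, so the results do not assert near-optimality at all averaging times at once. They also do not cover flicker noise or rate estimation from longer reference histories. The exact polynomial factor in Theorem 4 remains open.

## Appendix

### Proof That $\lambda<2$

Put $\zeta=z-1$. Let $H(z)$ be the Poisson integral of $\log(1/\delta)$ in the disc $|\zeta|<1$. The boundary data are $0$ on the right semicircle and $-\log|\operatorname{Im}\zeta|$ on the left one. Hence $H>0$ and $H(1)=\frac12\log2$.

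Every $u\in\mathcal U$ satisfies $u\le H$ in the disc. Indeed, apply the Poisson inequality on $|\zeta|=r$, use $\delta(1+r\zeta)=r\delta(1+\zeta)$, and let $r\uparrow1$. This already gives $\lambda\le2$.

For strictness, let $W:=H$ in the disc and $W:=\log(1/\delta)$ in the rest of $D$. Then $u\le W$ for all $u\in\mathcal U$, and $W$ is continuous near $z_0:=1+e^{3\pi\mathrm i/4}\in D$. Comparing boundary data gives
$$H(1+\zeta)+H(1-\bar\zeta)=\log\frac2{|1-\zeta^2|}.$$
On the circle near $z_0$, the right side has the same value and radial derivative as $\log(1/\delta)$. Harnack's inequality gives $H(1-\bar\zeta)\ge H(1)(1-|\zeta|)/2$. Thus, for some $b>0$,
$$W\le\log(1/\delta)-b\max(1-|\zeta|,0)$$
near $z_0$, with equality at $z_0$.

The mean of $\log(1/\delta)$ over a circle of radius $r$ about $z_0$ differs from its central value by $O(r^2)$. The mean of the subtracted term is of order $r$. So for a fixed small $r$, the circular mean of $W$ is less than $W(z_0)$.

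By continuity and the mean value inequality, there are $\eta>0$ and a neighborhood of $z_0$ on which $u\le W-\eta$ for all $u\in\mathcal U$. Averaging over a disc $|\zeta|<r'<1$ that meets this neighborhood gives $\sup_{u\in\mathcal U}u(1)<H(1)$. Hence $\lambda<2$. ∎

### Proof That $\lambda>1.9$

*1) Functions on a half strip.* Let $\omega(\xi):=\xi$ for $0\le\xi\le1$ and $\omega(\xi):=1+\log\xi$ for $\xi\ge1$. For $\operatorname{Re}p>0$, $x>0$ and integers $k\ge1$, define
$$\Omega(p):=\frac2\pi\int_0^\infty\frac{p\,\omega(\xi)}{p^2+\xi^2}\,d\xi,\qquad\Phi_k(z):=\int_0^\infty e^{k(\Omega(p)-pz)}\,dp .$$
The function $\Omega$ is holomorphic and real for $p>0$. Its real part is the Poisson integral of $\omega(|\xi|)$, so $\operatorname{Re}\Omega(p)\le1+\log|1+p|$. Hence $\Phi_k$ is holomorphic, and $|\Phi_k(z)|\le\Phi_k(x)$. The last quantity decreases in $x$ and is $O(x^{-k-1})$ as $x\to0$.

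For $0<y\le1$, rotate the path of integration to the ray $\arg p=-\vartheta$ and let $\vartheta\uparrow\pi/2$. Since $\omega(\xi)-\xi y\le\log(1/y)$ and $e^{\omega(\xi)}\le e(1+\xi)$,
$$|\Phi_k(z)|\le\int_0^\infty e^{k(\omega(\xi)-\xi y)}\,d\xi\le y^{1-k}\int_0^\infty e(1+\xi)e^{-\xi y}\,d\xi\le2e\,y^{-k-1}.$$
The case $y<0$ is symmetric. Thus
$$u_k:=\frac1{k+1}\log\frac{|\Phi_k|}{2e}$$
is subharmonic for $x>0$ and satisfies $u_k\le\log(1/|y|)$ for $|y|\le1$.

The integrand of $\Phi_k(1)$ is positive and continuous, so $\liminf_ku_k(1)\ge\Omega(p)-p$ for every $p>0$. For $0<p<1$, direct integration gives
$$\frac\pi2\,\Omega(p)=\frac p2\log(1+p^{-2})+\arctan p+\sum_{l\ge0}\frac{(-1)^lp^{2l+1}}{(2l+1)^2}.$$
At $p=0.6$, the three terms exceed $0.39874$, $0.54041$ and $0.57853$. Therefore
$$\liminf_{k\to\infty}u_k(1)>0.3661.\tag{14}$$

*2) Correction on the half disc.* On the half strip $x>0$, $|y|<1$, consider the positive harmonic function
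$$G(z):=-\log\Bigl|\tanh\frac{\pi z}4\Bigr|=\operatorname{artanh}\frac{\cos(\pi y/2)}{\cosh(\pi x/2)}.$$
It vanishes on $|y|=1$. On $x=0$ it is at least $\log(1/|y|)$, because $\tan(\pi|y|/4)\le|y|$. The estimates above show that $u_k-G$ is bounded above, including near $0$ and $\infty$. The maximum principle with these two exceptional boundary points gives $u_k\le G$.

On the right semicircle, write $x=1+c$ and $y^2=1-c^2$ with $0\le c\le1$. The product formula for the cosine gives
$$\cos(\pi y/2)\le(1-y^2)(1-y^2/9)=c^2(8+c^2)/9 .$$
The function
$$c\mapsto\frac{c^2(8+c^2)}{9(1+c)\cosh(\pi(1+c)/2)}$$
increases on $(0,1]$, since its logarithmic derivative is at least $\frac3{2c}+\frac{2c}9-\frac\pi2\ge\frac{31}{18}-\frac\pi2>0$. Its value at $c=1$ is $\frac12\operatorname{sech}\pi$. By convexity of $\operatorname{artanh}$, on the semicircle we have
$$G\le\frac x2\operatorname{artanh}(\operatorname{sech}\pi)<0.0433\,x .$$

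Now let $u:=u_k-0.0433\,x$. For $x\le1$ we have $u\le\log(1/\delta)$. The subharmonic function $u+\log|z-1|$ is nonpositive on the right semicircle and on the diameter $x=1$, and hence on the half disc. Thus $u\in\mathcal U$. By (8) and (14),
$$\log\lambda>2\,(0.3661-0.0433)=0.6456>\log1.9 .\qquad∎$$
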